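# A SHARP TRADE-OFF BETWEEN RANK AND INNER ITERATIONS FOR CORRECTED LOGARITHMIC KERNEL METHODS IN SEMIDEFINITE OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract:** We determine how much must be added to the logarithmic kernel direction to accelerate a large-update primal-dual method for semidefinite optimization. Each Newton system may receive a correction of rank at most $r$, and these ranks may add up to at most $R$. For a fixed update parameter and a threshold equal to a small multiple of $n$, recentering after one update from a central point takes $\Theta(\sqrt{n/r}+n/(R+1))$ Nesterov–Todd steps in the worst case. The lower bound holds for all step sizes, and for corrections chosen with full knowledge of the problem, in each of two settings. In the first, the corrections respect the block structure of the problem. In the second, the iterates stay in a wide neighborhood and the corrections add $O(n\mu)$ to the duality gap. For $r=1$ the matching algorithm is explicit and needs $O(\sqrt n\log\frac n\varepsilon)$ iterations from a well-centered start. For general $r$ its corrections come from a fixed-point theorem.

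**Key words:** *semidefinite optimization, logarithmic kernel function, large-update method, low-rank correction, lower bound*

**Mathematics Subject Classification:** *90C22, 90C51, 90C60*

## 1 Introduction

Primal-dual interior-point methods (IPMs) are the standard tool for solving semidefinite optimization (SDO) problems accurately. A large-update IPM reduces the barrier parameter by a fixed factor and then recenters by Newton steps. For the logarithmic kernel function, the classical estimate is $O(n)$ steps per update, as in linear optimization (LO) [15].

Peng et al. [14] lowered this estimate to $O(\sqrt n\log n)$ with self-regular functions, and Bai et al. [4] developed a common analysis for a wide class of kernels. Zerari et al. [17] reached the same bound for SDO with a kernel that keeps the logarithm and adds a power term of small weight. Ai and Zhang [1] obtained $O(\sqrt n\log\frac n\varepsilon)$ iterations in a wide neighborhood by giving separate step sizes to the positive and negative parts of the right-hand side. Li and Terlaky [10] extended this to SDO. The correctors of Mehrotra [11] and Gondzio [8] also modify the classical right-hand side. None of these methods imposes a bound on the rank of the modification.

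As for lower bounds, Todd and Ye [16] showed that long-step primal-dual methods for LO can need order $n^{1/3}$ iterations. Following Deza et al. [7], Mut and Terlaky [12] obtained the exponent $\frac12-\epsilon$ for a predictor-corrector method. Allamigeon et al. [2, 3] proved exponential bounds in the dimension for problems with very large entries. These results do not measure what a correction of limited rank can gain.

The construction in [17] raises the question of how far its non-logarithmic part can be thinned out. We answer it in terms of rank. With rank at most $r$ per step and at most $R$ in total, one large update from a central point costs

$$\Theta\Big(\sqrt{\frac nr}+\frac n{R+1}\Big) \tag{1.1}$$

inner iterations in the worst case. Here the update parameter is fixed and the threshold is a small fixed multiple of $n$. We assume either that the corrections respect the block structure of the problem, or that the iterates stay in a wide neighborhood and the corrections add $O(n\mu)$ to the gap.

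In particular, the power term of [17] can be replaced by a term built from one eigenvector, and the factor $\log n$ then disappears. In both settings, no rank-one rule has a better order, and total rank $o(\sqrt n)$ does not suffice for $O(\sqrt n)$ steps. To our knowledge, this trade-off is new.

For general $r$, our upper bound is an existence result, and we claim no saving in arithmetic. It uses an implicit form of Gondzio's idea [8] of correcting only the outlying complementarity products. Recentering through a nonlinear fixed-point equation has also been used recently for LO [18].

Section 2 fixes the notation and Section 3 describes the class of algorithms. Section 4 introduces the correction term, and Section 5 derives the upper bound. Section 6 constructs the worst-case examples and proves (1.1). Section 7 concludes.

## 2 Notations and Preliminaries

### 2.1 Notations

We write $\mathbb S^n$ for the symmetric matrices of order $n$, $A\bullet B=Tr(AB)$, and $\|\cdot\|$ for the Frobenius or Euclidean norm. A real function acts on a symmetric matrix through its eigenvalues. For a subspace $U$, the matrix $A_U$ is the restriction of the quadratic form of $A$ to $U$, written in an orthonormal basis.

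We use the Courant–Fischer theorem, eigenvalue interlacing, and the inequality $(A^{-1})_U\succeq(A_U)^{-1}$ for $A\succ0$; see [5]. For a convex function $f$ and an orthonormal basis $q_1,\dots,q_n$, Jensen's inequality gives

$$\sum_i f(q_i^TAq_i)\le Tr f(A). \tag{2.1}$$

### 2.2 Preliminaries

Consider the pair

$$\min\{C\bullet X: A_i\bullet X=b_i,\ i=1,\dots,m,\ X\succeq0\}, \tag{P}$$

$$\max\Big\{b^Ty: S=C-\sum_i y_iA_i\succeq0\Big\}. \tag{D}$$

The $A_i$ are linearly independent and both problems are strictly feasible. The $\mu$-center is the strictly feasible pair with $XS=\mu I$.

The Nesterov–Todd scaling [13] of a strictly feasible pair is the matrix $D\succ0$ for which

$$V=\frac1{\sqrt\mu}D^{-1}XD^{-1}=\frac1{\sqrt\mu}DSD.$$

Put $\overline A_i=DA_iD/\sqrt\mu$. For each $G\in\mathbb S^n$, the system

$$\overline A_i\bullet D_X=0\ \ (i=1,\dots,m),\qquad \sum_i\Delta y_i\overline A_i+D_S=0,\qquad D_X+D_S=G \tag{2.2}$$

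has a unique solution, and $D_X\bullet D_S=0$. We absorb the step size into $G$, so that the new point is

$$X_+=\sqrt\mu\,D(V+D_X)D,\qquad S_+=\sqrt\mu\,D^{-1}(V+D_S)D^{-1}.$$

If this point is strictly feasible, then $V_+^2$ has the same eigenvalues as $(V+D_X)(V+D_S)$. Hence

$$X_+\bullet S_+=X\bullet S+\mu\,V\bullet G. \tag{2.3}$$

The barrier function of the logarithmic kernel is

$$\Phi(V)=\tfrac12Tr\,h(V^2),\qquad h(t)=t-1-\log t.$$

## 3 Generic Primal-Dual Algorithm with Corrections

The logarithmic kernel uses $G=\alpha(V^{-1}-V)$. The kernel $\psi$ of [17], with parameters $p\ge1$ and $q>1$, satisfies

$$-\psi'(t)=p\,(t^{-1}-t)+\frac p{q+1}\,(t^{-pq}-t^{-1}). \tag{3.1}$$

The last term is positive only for $t<1$. This motivates the following definition.

**Definition 3.1.** A *corrected step* is a strictly feasible step (2.2) with

$$G=g(V)+E,\qquad g(t)\le\alpha(t^{-1}-t)\ \text{ for all }t>0,$$

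where $\alpha\ge0$ and $E\in\mathbb S^n$. We call $\alpha$ the step size, $E$ the correction, and $\operatorname{rank}E$ the rank of the step. The *total rank* of a sequence of steps is the sum of their ranks.

The choice of $\alpha$, $g$ and $E$ may change at every step and may use any information about the problem.

```
Corrected Primal-Dual Algorithm for SDO

Input: threshold τ > 0; accuracy ε > 0; update parameter 0 < θ < 1;
       a strictly feasible pair (X,S) with Φ(V) ≤ τ for μ = 1.
while nμ > ε do                      (outer iteration)
    μ := (1 − θ)μ
    while Φ(V) > τ do                (inner iteration)
        choose α, g and E
        take the corrected step
    end
end
```

By (3.1), every step of [17] is a corrected step whose rank is the number of eigenvalues of $V$ below $1$. Since $\psi''(t)\ge\frac12(1+t^{-2})$, the stopping test of [17] implies $\Phi(V)\le2\tau$.

From now on $\theta$ is fixed, and constants may depend on it. Suppose that $\Phi(V)\le\tau\le n$. From $t\le2h(t)+2$ we get $Tr\,V^2\le6n$. After the update of $\mu$ we therefore have

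$$\Phi\Big(\frac V{\sqrt{1-\theta}}\Big)\le\tau+\frac{\theta\,Tr\,V^2}{2(1-\theta)}\le\Phi_0:=\frac{3n}{1-\theta}. \tag{3.2}$$

## 4 New Correction Term and its Properties

The first lemma repairs a step that is too long. Both the rank of the repair and the remaining error are controlled by the squared norm of the original right-hand side.

**Lemma 4.1.** *Let $G_0\in\mathbb S^n$ commute with $V$, and let $V+\frac12G_0\succ0$. Put $Q=V^2+VG_0$ and $w=\frac14\|G_0\|^2$, and suppose that $0<\beta\le\min\{1,\lambda_{\min}(Q)\}$. Then there is $Z\succeq0$ such that the step with $G=G_0+Z$ is strictly feasible and*

(i) $V_+^2\succeq\beta I$;

(ii) $V\bullet Z\le w$ *and* $(\lambda_{\min}(Q)-\beta)\operatorname{rank}Z\le w$;

(iii) $Tr f(V_+^2)\le Tr f(Q)+\ell w$ *for every convex, nonincreasing, $\ell$-Lipschitz function $f$ on $[\beta,\infty)$;*

(iv) $2\Phi(V_+)\le Tr\,h(Q)+w/\beta$.

*If the data, the iterate and $G_0$ have a common block-diagonal structure, then $Z$ can be chosen with that structure.*

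*Proof.* For $Z\succeq0$, solve (2.2) with $G=G_0+Z$ and put

$$M=V+\tfrac12G,\qquad W=\tfrac12(D_X-D_S),\qquad H(Z)=M^2-W^2.$$

Thus $H(Z)$ is the symmetric part of $(M+W)(M-W)=(V+D_X)(V+D_S)$. Since $D_X\bullet D_S=0$,

$$Tr\,H(Z)=Tr\,Q+V\bullet Z. \tag{4.1}$$

The Hartman–Stampacchia theorem [9] states that, for a continuous map $\mathcal F$ on a nonempty compact convex subset $\mathcal C$ of a Euclidean space, some $Z\in\mathcal C$ satisfies $\mathcal F(Z)\bullet(Z'-Z)\ge0$ for all $Z'\in\mathcal C$. Apply it with

$$\mathcal F(Z)=H(Z)-\beta I,\qquad \mathcal C=\{Z\succeq0:Tr\,Z\le\rho\},\qquad \rho>w/\lambda_{\min}(V).$$

In the block-diagonal case, work in the space of block-diagonal matrices.

Write $H=H(Z)$ and $\beta'=\min\{\beta,\lambda_{\min}(H)\}$. The matrix $Z$ minimizes the linear function $Z'\mapsto(H-\beta I)\bullet Z'$ on $\mathcal C$. Hence $HZ=\beta'Z$, and $Tr\,Z=\rho$ if $\beta'<\beta$.

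Let $\Pi$ be the orthogonal projector onto the range of $Z$, and let $\Pi'=I-\Pi$. Put

$$M_0=V+\tfrac12G_0,\qquad K=\Pi M_0^2\Pi+\Pi'M_0^2\Pi'.$$

We have $M_0^2=Q+\frac14G_0^2\succeq Q$, $H=\beta'\Pi+\Pi'H\Pi'$ and $M\Pi'=M_0\Pi'$. Together with (4.1), this gives

$$K-H=\Pi(M_0^2-\beta'I)\Pi+\Pi'W^2\Pi'\succeq0,\qquad Tr(K-H)=w-V\bullet Z. \tag{4.2}$$

Therefore $V\bullet Z\le w$. It follows that $Tr\,Z<\rho$, so $\beta'=\beta$ and $H\succeq\beta I$. The first summand in (4.2) has trace at most $w$, which completes (ii).

Since $M\succ0$ and $W^2\prec M^2$, the matrix $M+tW$ is nonsingular for $|t|\le1$. Hence $M\pm W\succ0$, and the step is strictly feasible.

The product $(M+W)(M-W)$ has real eigenvalues, so it is triangular in some orthonormal basis $q_1,\dots,q_n$. The eigenvalues of $V_+^2$ are then the numbers $q_i^THq_i$ (this is Ky Fan's argument; see [5]). This proves (i).

For (iii), we use in turn (2.1), the eigenvalue monotonicity implied by (4.2), and (2.1) for an eigenbasis of $K$ adapted to $\Pi$:

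$$\begin{aligned}
Tr f(V_+^2)\le Tr f(H)&\le Tr f(K)+\ell(w-V\bullet Z)\\
&\le Tr f(M_0^2)+\ell(w-V\bullet Z)\\
&\le Tr f(Q)+\ell(w-V\bullet Z).
\end{aligned}$$

For (iv), take $f=-\log$ and $\ell=1/\beta\ge1$ in this estimate, and add (4.1). □

We now specify the steps. Fix an integer $r$ with $1\le r\le n$ and a number

$$\kappa\ge12\sqrt{\Phi_0/r}. \tag{4.3}$$

Suppose that $0<\Phi=\Phi(V)\le\Phi_0$ and that $x:=\lambda_{\min}(V^2)-\frac18$ is positive.

**Logarithmic step** (if $x\ge\frac18$). Apply Lemma 4.1 with

$$G_0=\alpha(V^{-1}-V),\qquad \alpha=\min\Big\{\frac1{50},\ \frac1\kappa\Big(\frac{\Phi_0}\Phi\Big)^{1/4}\Big\},\qquad\beta=\frac3{16}.$$

The correction is $E=Z$.

**Lifting step** (if $x<\frac18$). Let $j$ be the smaller of $\lceil r/2\rceil$ and the number of eigenvalues of $V^2$ below $\frac18+2x$. Let $P$ project orthogonally onto the span of eigenvectors for the $j$ smallest eigenvalues. Apply Lemma 4.1 with

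$$G_0=xV^{-1}P,\qquad\beta=\lambda_{\min}(V^2+xP)-\frac x2.$$

Here $\alpha=0$, $g=0$ and $E=G_0+Z$. The step is *full* if $j=\lceil r/2\rceil$ and *partial* otherwise. For a block-diagonal problem, we choose each eigenvector inside one block.

To count the lifting steps we use

$$F(V)=Tr f(V^2),\qquad f(t)=\max\Big\{0,\log\frac3{8t-1}\Big\},\quad t>\frac18.$$

The function $f$ is convex and nonincreasing, and it vanishes for $t\ge\frac12$.

**Lemma 4.2.** *A logarithmic step satisfies $w\le8\alpha^2\Phi$ and*

$$\operatorname{rank}E\le16w<r,\quad V\bullet E\le w,\quad x_+\ge\tfrac1{16},\quad F_+\le F+16w,\quad\Phi_+\le(1-\tfrac\alpha2)\Phi.$$

*Proof.* Both $t-2+1/t$ and $h(t)$ vanish at $1$ together with their first derivatives. Comparing second derivatives gives $t-2+1/t\le16h(t)$ for $t\ge\frac18$. Thus $\|V^{-1}-V\|^2\le32\Phi$, and

$$w\le8\alpha^2\Phi\le8\Phi_0/\kappa^2\le r/18.$$

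Here $Q=(1-\alpha)V^2+\alpha I\succeq\frac14I$. Lemma 4.1 (i) and (ii) give the bounds on $\operatorname{rank}E$, $V\bullet E$ and $x_+$.

By convexity, $Tr f(Q)\le F$ and $Tr\,h(Q)\le2(1-\alpha)\Phi$. The function $f$ is $16$-Lipschitz on $[\frac3{16},\infty)$, so (iii) gives the bound on $F_+$. Finally, (iv) gives

$$2\Phi_+\le2(1-\alpha)\Phi+43\alpha^2\Phi\le(2-\alpha)\Phi.\qquad\square$$

**Lemma 4.3.** *A lifting step has rank at most $r$ and satisfies*

$$\operatorname{rank}Z<\tfrac j4,\quad V\bullet E\le\tfrac j4,\quad x_+\ge\tfrac x2,\quad F_+\le F-\tfrac j7,\quad\Phi_+\le\Phi.$$

*A partial lifting step also satisfies $x_+\ge\frac32x$.*

*Proof.* Since $x<\frac12\lambda_{\min}(V^2)$, we have

$$w\le\frac{jx^2}{4\lambda_{\min}(V^2)}<\frac{jx}8.$$

Lemma 4.1 (ii) gives $\operatorname{rank}Z\le2w/x<j/4$ and $V\bullet E\le jx+w\le j/4$. Hence $\operatorname{rank}E<\frac54j<r+1$.

Here $Q=V^2+xP$, so $\beta\ge\frac18+\frac x2$. In a partial step, every eigenvalue below $\frac18+2x$ is raised by $x$, so $\beta\ge\frac18+\frac32x$. This gives the bounds on $x_+$.

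In passing from $V^2$ to $Q$, each of the $j$ chosen eigenvalues moves from a value $\frac18+t$ with $t<2x$ to $\frac18+t+x<\frac12$. Thus $f$ decreases by at least $\log\frac32$, and $h$ decreases by at least $x$. Lemma 4.1 (iii) and (iv) give

$$F_+\le F-j\log\tfrac32+\frac{2w}x\le F-\frac j7,\qquad 2\Phi_+\le2\Phi-jx+8w\le2\Phi.\qquad\square$$

**Remark 4.4.** For $r=1$, these two lemmas force $Z=0$, and the algorithm is explicit. It takes a classical damped step when $V^2\succeq\frac14I$. Otherwise it uses $G=x\,uu^T/\lambda_{\min}(V)$, where $u$ is a unit eigenvector for $\lambda_{\min}(V)$. When this eigenvalue is simple, $uu^T$ is the limit of the normalized direction $-\psi'(V)/\|\psi'(V)\|$ of [17] as $q\to\infty$.

## 5 Complexity Analysis

### 5.1 Inner iteration bound

**Theorem 5.1.** *Let $0<\tau\le n$, let (4.3) hold, and let the starting point satisfy $\Phi(V)\le\tau$ and $V^2\succeq\frac12I$. With the steps of Section 4, every iterate satisfies $V^2\succ\frac18I$ and every step has rank at most $r$. The first $L$ outer iterations contain*

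$$O\Big(L\Big(\kappa+\log\frac n\tau\Big)\Big)$$

*inner iterations. Their total rank, and the sum of the nonnegative numbers $V\bullet E$, are both $O(Ln/\kappa)$.*

*Proof.* An update of $\mu$ increases all eigenvalues of $V$. By (3.2) and Lemmas 4.2 and 4.3, the conditions $x>0$ and $\Phi\le\Phi_0$ always hold, and all ranks are at most $r$.

Within one outer iteration, consider the logarithmic steps that start with $2^{-i-1}\Phi_0<\Phi\le2^{-i}\Phi_0$. By Lemma 4.2, their step sizes add up to at most $2\log2+\frac1{50}<2$. Each step size lies between $\min\{\frac1{50},2^{i/4}/\kappa\}$ and $2^{(i+1)/4}/\kappa$. So there are at most $100+2\kappa2^{-i/4}$ such steps, and their values of $w$ add up to $O(2^{-3i/4}\Phi_0/\kappa)$.

Only indices $i\le\log_2(\Phi_0/\tau)$ occur. Thus $L$ outer iterations contain $O(L(\kappa+\log\frac n\tau))$ logarithmic steps, and the sum of their values of $w$ is $O(Ln/\kappa)$.

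The function $F$ is nonnegative, starts at zero, and does not increase when $\mu$ is updated. Lemmas 4.2 and 4.3 therefore give

$$\sum_{\text{lifting}}j\le112\sum_{\text{logarithmic}}w=O(Ln/\kappa).$$

This proves the bounds on the total rank and on $\sum V\bullet E$. It also shows that the number of full lifting steps is $O(Ln/(\kappa r))$, which is $O(L\kappa)$ by (4.3).

It remains to count the partial lifting steps. The quantity $\max\{0,\log\frac3{16x}\}$ starts at zero and does not increase when $\mu$ is updated. A partial step lowers it by at least $\log\frac32$, and any other step raises it by at most $\log3$. Hence there are at most three times as many partial steps as other steps. □

### 5.2 Total iteration bound

There are at most $\lceil\frac1\theta\log\frac n\varepsilon\rceil$ outer iterations. Taking $r=1$ and $\kappa=12\sqrt{\Phi_0}$ gives the following result.

**Corollary 5.2.** *Let $1\le\tau\le n$ and $0<\varepsilon\le\frac12$. From a start as in Theorem 5.1, the explicit algorithm of Remark 4.4 stops after $O(\sqrt n\log\frac n\varepsilon)$ iterations with $X\bullet S\le6\varepsilon$.*

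## 6 Worst-Case Examples

We now consider arbitrary corrected steps during one outer iteration. It starts at the $1$-center, with $\mu=1-\theta$, and $N$ denotes its number of steps. Put

$$\tau_0=\frac18\,h\Big(\frac{1-\theta/2}{1-\theta}\Big).$$

The *initial phase* consists of the steps up to the first iterate with $X\bullet S\le(1-\frac\theta2)n$.

**Lemma 6.1.** (i) *If $\Phi(V)\le4\tau_0n$, then $X\bullet S\le(1-\frac\theta2)n$.*

(ii) *Suppose that the corrections satisfy*

$$\sum_k\max\{0,V_k\bullet E_k\}\le Bn. \tag{6.1}$$

*Then the step sizes of the initial phase add up to at most $2(1+B)/\theta$.*

*Proof.* For (i), convexity gives $h(Tr\,V^2/n)\le2\Phi/n\le8\tau_0$, and $h$ is increasing on $[1,\infty)$.

For (ii), each step of the initial phase starts with $X\bullet S-n\mu>\theta n/2$. By (2.3),

$$X_+\bullet S_+\le X\bullet S-\alpha\theta n/2+\mu\,V\bullet E.$$

Sum these inequalities, using that the gap starts at $n$ and remains positive. □

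If $\tau\le\tau_0n$, then $N\ge1$. The lower bounds below are therefore trivial when $n/(R+1)$ is bounded. In their proofs we assume that this ratio exceeds a suitable constant.

**Example 6.2.** For positive integers $s$ and $\nu$, partition matrices of order $2s+\nu$ according to the sizes $s,s,\nu$. Problem $\mathcal P(s,\nu)$ is

$$\min\{Tr\,X_{22}:\ X_{11}=I,\ \ 2\,Tr\,X_{12}+Tr\,X_{33}=0,\ \ X\succeq0\}.$$

Its dual maximizes $-Tr\,Y$ over $Y\in\mathbb S^s$ and $\xi\in\mathbb R$, subject to

$$S=\begin{bmatrix}Y&\xi I&0\\ \xi I&I&0\\0&0&\xi I\end{bmatrix}\succeq0.$$

The duality gap is $Tr\,Y+Tr\,X_{22}$. Substitution shows that the $1$-center is given by

$$\xi=\xi_0:=\sqrt{\frac\nu{2s}},\qquad Y=(\xi_0^2+1)I,\qquad X=S^{-1}.$$

In both lower bounds, $\xi$ must travel a distance of order $\xi_0$, while the sum of the squares of its increments remains small.

### 6.1 Corrections that respect the block structure

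**Theorem 6.3.** *There is $c=c(\theta)>0$ with the following property. For all integers $n\ge1$ and $R\ge0$, there is a block-diagonal problem of order $n$ on which*

$$N\ge\frac{cn}{R+1}$$

*whenever $\tau\le\tau_0n$ and the corrections have the same block structure and total rank at most $R$.*

*Proof.* Take the direct sum of $2R+2$ problems of type $\mathcal P(1,\nu)$, each of order at least $n/(4R+4)$. System (2.2) splits over the summands, and at least $R+2$ of them never receive a correction.

One of these, of order $n'=\nu+2$, ends with barrier value at most $\tau/(R+2)\le4\tau_0n'$. Apply Lemma 6.1 to this summand with $B=0$. It completes its own initial phase, with step sizes adding up to at most $2/\theta$.

We claim that its iterates remain in the affine family

$$X=\begin{bmatrix}1&-\xi\\-\xi&Y\end{bmatrix}\oplus\frac{2\xi}\nu I,\qquad S=\begin{bmatrix}Y&\xi\\ \xi&1\end{bmatrix}\oplus\xi I.$$

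At such a point, $XS=\eta I\oplus(2\xi^2/\nu)I$ with $\eta=Y-\xi^2$. On each of the two blocks, $V$ is a scalar matrix $vI$, and the last equation of (2.2) reads

$$\Delta X\,S+X\Delta S=\mu\,v\,g(v)I.$$

For a direction within the family, the left side equals $(\Delta Y-2\xi\Delta\xi)I\oplus(4\xi\Delta\xi/\nu)I$. Both equations can thus be solved within the family, and uniqueness proves the claim.

Since $\mu vg(v)\le\alpha$, it also follows that

$$\eta_+\le\eta+\alpha-(\Delta\xi)^2.$$

Now $\eta$ starts at $1$ and stays positive, so $\sum(\Delta\xi)^2\le1+2/\theta$ over the initial phase. At its end,

$$2\xi^2<X\bullet S\le(1-\tfrac\theta2)(2\xi_0^2+2).$$

Hence $\xi_0-\xi\ge\theta\xi_0/8$ once $n'$ is large. The Cauchy–Schwarz inequality gives $N\ge(\theta\xi_0/8)^2/(1+2/\theta)$, where $\xi_0^2=n'/2-1$. □

### 6.2 Dense corrections

A dense correction of rank one can reach all summands at once, so a different argument is needed. Let $s=\lceil6(R+1)/\theta\rceil$, and consider $\mathcal P(s,n-2s)$.

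In the next three lemmas, we assume that the initial phase has total rank at most $R$, step sizes at most $\bar\alpha$, and $V^2\succeq\beta I$ at all its iterates, where $0<\beta\le1$. Put

$$\Lambda=\max\Big\{\frac1{1-\theta},\Big(1+\frac{\bar\alpha}{2\sqrt\beta}\Big)^2\Big\}.$$

**Lemma 6.4.** *There is a subspace $\mathcal A\supseteq\mathbb R^s\times\mathbb R^s\times\{0\}$ of dimension $d\le3s$ that is invariant under $X,S,D,V,E,D_X$ and $D_S$ throughout the initial phase.*

*Proof.* Let $\mathcal A$ be spanned by $\mathbb R^s\times\mathbb R^s\times\{0\}$ and the ranges of all matrices $D_kE_kD_k$ of the phase. Then $d\le2s+R\le3s$.

Let $J$ equal $I$ on $\mathcal A$ and $-I$ on $\mathcal A^\perp$. The space $\mathcal A^\perp$ lies in the third block, where the data matrices and the starting pair are scalar. Hence $J$ commutes with these matrices. It also commutes with every $D_kE_kD_k$.

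If $J$ commutes with $X$ and $S$, it commutes with $D$, $V$, $g(V)$ and $E$. By uniqueness in (2.2), it then commutes with $D_X$ and $D_S$. The result follows by induction. □

Restrict all these matrices to $\mathcal A$, and measure codimensions in $\mathcal A$. At a given iterate, let $v_1\le\dots\le v_d$ be the eigenvalues of $V$, and let $j$ be the total rank of the preceding steps. We discard the $j$ largest eigenvalues and define

$$\Gamma=\sum_{i=1}^{d-j}\log\frac{v_i^2}\beta\ge0.$$

**Lemma 6.5.** (i) *At every iterate, $v_{d-j}^2\le\Lambda$.*

(ii) *For each step, there is a subspace $U$ of codimension at most $R$ such that*

$$\Gamma_+\le\Gamma+d\,a(2+a)-\sum_i\sigma_i^2,$$

*where $a=\alpha/\beta$ and the $\sigma_i$ are the eigenvalues of $(V_U)^{-1/2}(D_S)_U(V_U)^{-1/2}$.*

*Proof.* Statement (i) holds at the start. Assume it holds before a step. Let $U_0$ be spanned by eigenvectors for $v_1,\dots,v_{d-j}$, and choose $U\subseteq U_0\cap\ker E$ of dimension $d-j-\operatorname{rank}E$. Put

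$$\widehat X=(V+D_X)_U,\qquad\widehat S=(V+D_S)_U.$$

The eigenvalues of $V_+^2$ are the min-max values of the quotient $u^T(V+D_X)u\,/\,u^T(V+D_S)^{-1}u$. Restricting this quotient to $U$ and using $((V+D_S)^{-1})_U\succeq\widehat S^{-1}$ gives

$$(v_i^+)^2\le\text{the }i\text{-th smallest eigenvalue of }\widehat X\widehat S,\qquad i\le\dim U. \tag{6.2}$$

Since $E$ vanishes on $U$, we have $\widehat X+\widehat S=(2V+g(V))_U$. Moreover, $g(v)\le0$ for $v\ge1$, and $g(v)\le\alpha/v$ for all $v>0$. Consequently,

$$\widehat X+\widehat S\preceq2\sqrt\Lambda\,I,\qquad\widehat X+\widehat S\preceq(2+a)V_U. \tag{6.3}$$

The first inequality implies

$$\widehat X^{1/2}\widehat S\widehat X^{1/2}\preceq2\sqrt\Lambda\,\widehat X-\widehat X^2\preceq\Lambda I,$$

a case of the matrix arithmetic-geometric mean inequality [6]. With (6.2), this proves (i) after the step.

The second inequality in (6.3) implies $-1<\sigma_i<1+a$ and

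$$\begin{aligned}
\det(\widehat X\widehat S)&\le(\det V_U)^2\prod_i(1+\sigma_i)(1+a-\sigma_i)\\
&\le(\det V_U)^2\exp\Big(d\,a(2+a)-\sum_i\sigma_i^2\Big).
\end{aligned}$$

By interlacing within $U_0$ and the bounds $v_i^2\ge\beta$, we have $(\det V_U)^2\le\beta^{\dim U}e^\Gamma$. Multiplying the inequalities (6.2) now gives (ii). □

**Lemma 6.6.** (i) *At each step, $\sum_i\sigma_i^2\ge s(\Delta\xi)^2/(4\Lambda)$.*

(ii) *At each iterate, the duality gap is at least $2(s-R)\max\{0,\xi-\sqrt\Lambda\}^2$.*

*Proof.* By Lemma 6.5 (i) and $\mu\le1$, the inequality

$$z^TXz\le\Lambda\,z^TS^{-1}z \tag{6.4}$$

holds on the subspace $D^{-1}U_0$, which has codimension at most $R$.

For (i), take $z=(u,0,0)$. Since $X_{11}=I$, inequality (6.4) gives

$$\|u\|^2\le\Lambda\,u^T(Y-\xi^2I)^{-1}u$$

on a subspace of $\mathbb R^s$ of dimension at least $s-R$. Hence $Y-\xi^2I$ has at least $s-R$ eigenvalues not exceeding $\Lambda$.

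Within the span of their eigenvectors, the form $\Delta Y-2\xi\Delta\xi I$ is positive or negative semidefinite on a subspace of dimension at least $(s-R)/2$. For $u$ in this subspace and $z=(u,(\pm\sqrt\Lambda-\xi)u,0)$, we have

$$\begin{aligned}
z^TSz&=u^T(Y-\xi^2I)u+\Lambda\|u\|^2\le2\Lambda\|u\|^2,\\
z^T\Delta S\,z&=u^T(\Delta Y-2\xi\Delta\xi I)u\pm2\sqrt\Lambda\,\Delta\xi\,\|u\|^2.
\end{aligned}$$

Choose the sign so that the last two terms do not have opposite signs. On these vectors, the quotient $z^T\Delta S\,z/z^TSz$ then has a fixed sign and absolute value at least $|\Delta\xi|/\sqrt\Lambda$.

These vectors meet $DU$ in a subspace of dimension at least $(s-R)/2-R\ge s/4$. The $\sigma_i$ are the min-max values of the same quotient on $DU$. So at least $s/4$ of them satisfy $|\sigma_i|\ge|\Delta\xi|/\sqrt\Lambda$, which proves (i).

For (ii), take $z=(\xi u,u,0)=S(0,u,0)$, so that $z^TS^{-1}z=\|u\|^2$. By (6.4), we have $\|X^{1/2}z\|\le\sqrt\Lambda\|u\|$ for $u$ in a subspace of dimension at least $s-R$. Since $\|X^{1/2}(u,0,0)\|=\|u\|$, the triangle inequality gives

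$$u^TX_{22}u\ge\max\{0,\xi-\sqrt\Lambda\}^2\|u\|^2$$

on that subspace. This bounds $Tr\,X_{22}$ from below. Adding $Tr\,Y\ge s\xi^2$ proves (ii). □

**Theorem 6.7.** *Fix $0<\beta\le1$ and $B\ge0$. There is $c=c(\theta,\beta,B)>0$ such that, for all integers $n\ge1$ and $R\ge0$, some problem of order $n$ has the following property. Let $\tau\le\tau_0n$, let the corrections be arbitrary symmetric matrices of total rank at most $R$, and let $V^2\succeq\beta I$ at all iterates.*

(i) *If (6.1) holds, then $N\ge cn/(R+1)$, whatever the step sizes.*

(ii) *If all step sizes are at most $1$, then $N\ge c\s
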